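\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1.0in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}
\newcommand{\proof}{{\par\noindent {\bf Proof}\space\space}}
\newcommand{\proofbox}{\hfill$\Box$\par\medskip}
\newcommand{\cw}{{\cal W}}
\newcommand{\cf}{{\cal F}}
\newcommand{\ci}{{\cal I}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Ldim}{L}
\newcommand{\Es}{\mathrm{Err}^{\mathrm s}}
\newcommand{\Emu}{\mathrm{Err}^{\mathrm m}}
\newcommand{\Bs}{\textup{B-Err}^{\mathrm s}}
\newcommand{\Bm}{\textup{B-Err}^{\mathrm m}}
\newcommand{\Ps}{\mathrm{POB}^{\mathrm s}}
\newcommand{\Pmu}{\mathrm{POB}^{\mathrm m}}

\title{The price of bandit information for linear classifiers\\ with small margin}
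\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study realizable online learning of $k$-class linear classifiers in $\reals^d$ with margin $\frac1D$, and ask what happens to the price of bandit information as the margin tends to zero. With full information the error rate is $\Theta(kd\log D)$. With bandit feedback the known upper bounds are about $k$ times larger, and the known lower bound, $\Omega(k^2d)$, does not grow with $D$.

We show that if every instance has one correct label, the bandit error rate is $\tilde\Theta\left(k^2d+kd\min\{k,d\}\log D\right)$, where the hidden factors do not depend on $D$. Thus, when there are many labels, the limiting price is the dimension and not the number of labels. If several labels may be correct, as in the model of \cite{DH13}, we show that the rate is $\tilde\Theta(k^2d\log D)$ already in dimension $O(\log k)$. The two models are therefore a factor of $\tilde\Theta(k)$ apart, which is the largest gap possible for any class. The same gap separates deterministic from randomized algorithms.
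\end{abstract}

\section{Introduction}
An online classifier with {\em bandit} feedback is told only whether each of its predictions was correct. The ratio between the number of mistakes it must make, and the number it must make when the correct labels are revealed, is called the {\em price of bandit information}. \cite{DH13} proved that in the realizable case with $k$ labels this price is $O(k\log k)$ for every hypothesis class.

Their main application is the class of linear classifiers in $\reals^d$ with margin $\frac1D$. For $d\ge D^2$ they determine its bandit error rate to be $\tilde\Theta(kD^2)$. For $D$ larger than a polynomial in $k$ and $d$, they prove a lower bound of $\Omega(k^2d)$, and compare it with the $O(k^2d\log D)$ upper bound of \cite{KST08}. These results suggest that the price for linear classifiers is always about $k$. However, the two factors in the last bound have different sources. The factor $k^2d$ is the cost of finding out which label sits where. The factor $\log D$ is the number of bits to which the decision boundaries must be located. We ask whether the learner has to pay a factor of $k$ again for every additional bit.

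The answer depends on a detail of the model. \cite{DH13} allow several labels to be correct in a round, and present this as a slight generalization of the usual setting. We show that with a single correct label, the additional bits cost a factor of only about $\min\{k,d\}$. With several correct labels they cost a factor of about $k$, even in logarithmic dimension. For $d\ge16\log k$, we determine both error rates for every margin, up to factors polylogarithmic in $k$ and $d$.

\subsection{Related Work}
{\bf Bounds for all classes.} The $O(k\log k)$ bound is due to \cite{AL99} and \cite{DH13}. It is tight for deterministic algorithms \citep{Long20,Gen21}. In the single-label setting, \cite{FHMM24} improved it to $O(k)$ for randomized algorithms. They also showed that $O(k\log_kN)$ mistakes suffice for $N\ge k$ hypotheses. This gives $O(k^2d\log_kD)$ for linear classifiers, which is the best previous bound we know for small margins. They further constructed a class for which randomization saves a factor of $\Omega(k)$, and left the multi-label setting for future work. Other feedback models with several correct labels are studied by \cite{PMB26}. We are not aware of an earlier separation between the single-label and multi-label realizable bandit error rates.

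{\bf Linear classifiers.} Work following \cite{KST08}, such as \cite{BPS19}, has concentrated on efficient algorithms and on bounds that do not depend on $d$. Our concern is the opposite regime, and we ignore running time.

{\bf Lists and sampling.} Our algorithm combines the list predictors of \cite{MSTY23}. Lists of decreasing sizes were used for bandit learning in the PAC setting by \cite{HMMS26}. The new ingredient in our upper bound is an estimate of the list Littlestone dimensions of linear classifiers. Its proof uses maximum-volume bases, as in \cite{AK08}, and a leave-one-out argument in the style of \cite{Cla95} and \cite{GW01}. Inferring most signs of a linear function from coarse information about a sample is an idea of \cite{KLMZ17}. It is also related to the containers for halfspaces of \cite{BKMS21}.

\section{Our Results}
\subsection{Problem setting and Background}
{\bf Setting.} Let $k\ge2$ and $D\ge2$. Instances lie in the unit ball $B^d\subset\reals^d$, and labels in $[k]$. Let $\cw=\cw^{d,k}(D)$ be the set of $k\times d$ matrices of Frobenius norm at most $D$. A matrix $W$ with rows $w_1,\ldots,w_k$ gives the label $i$ the {\em score} $\inner{w_i,x}$ at $x$. It {\em realizes} $(x,y)$ if the score of $y$ exceeds every other score by at least $1$.

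In round $t$ the algorithm sees $x_t$ and predicts $\hat y_t$, possibly at random. It errs if $\hat y_t$ is outside the set $Y_t\subset[k]$ of correct labels. A {\em full-info} algorithm then sees $Y_t$, and a {\em bandit} algorithm sees only whether it erred. A sequence $(x_t,Y_t)_t$ is {\em realizable} if there are $y_t\in Y_t$ and one $W\in\cw$ that realizes all the pairs $(x_t,y_t)$. It is {\em single-label} if $|Y_t|=1$ for all $t$.

The {\em multi-label bandit error rate}, $\Bm$, is the infimum over bandit algorithms of the supremum, over finite realizable sequences, of the expected number of mistakes. Restricting to single-label sequences defines $\Bs\le\Bm$. The full-info rates $\Es\le\Emu$ are defined in the same way, and the two prices are
$$\Ps=\frac{\Bs}{\Es}\qquad\text{and}\qquad\Pmu=\frac{\Bm}{\Emu}~.$$
Our lower bounds use sequences that are fixed in advance. Our upper bound holds even if $(x_t,Y_t)$ may depend on the earlier predictions.

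Throughout, $r=\min\{k,d\}$, logarithms are natural unless a base is shown, and $C$ is a large enough absolute constant. The notation $\tilde\Theta$ hides factors polylogarithmic in $k$ and $d$, and {\em never hides a dependence on $D$}.

{\bf Known bounds.} The set $\cw$ has a $\frac13$-net, in the Frobenius norm, of size at most $(1+6D)^{kd}$. Each matrix in the net defines the classifier that predicts a label of highest score. Let $\cf$ be the set of these classifiers. On every realizable sequence some $f\in\cf$ never errs.

A full-info algorithm can follow a uniformly random member of $\cf$ that has not erred yet. Its probability of a mistake equals the fraction of members eliminated in that round, so it makes at most $\log|\cf|$ mistakes in expectation. A bandit algorithm can follow the plurality, and eliminate a $\frac1k$ fraction with each mistake, as in \cite{KST08}. Hence,
\begin{equation}\label{eq:halving}
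\Emu=O(kd\log D),\qquad \Bm=O(k^2d\log D)~.
\end{equation}

\begin{theorem}\label{thm:known}(\cite{DH13})
\begin{itemize}
\item $\Bm\le 8k\log(k)D^2$.
\item Suppose an instance is shown $\ell-1$ times, and its single label is drawn once, uniformly from a set of $\ell$ labels. Then every bandit algorithm makes at least $\frac{\ell-1}{2}$ mistakes in expectation.
\end{itemize}
\end{theorem}

{\bf The $\ell$-ary Littlestone dimensions.} Consider a complete $\ell$-ary tree whose internal nodes carry instances, and in which the $\ell$ edges leaving each node carry distinct labels. A non-empty $V\subset\cw$ {\em shatters} the tree if, for every root-to-leaf path, some $W\in V$ realizes all the examples on the path. We denote by $\Ldim_\ell(V)$ the largest depth of such a shattered tree. Thus $\Ldim_2$ is the Littlestone dimension, and $\Ldim_\ell=0$ for $\ell>k$. \cite{MSTY23} introduced this quantity, and showed that it is the optimal deterministic mistake bound for predicting with lists of $\ell-1$ labels.

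\subsection{Results}
Our main upper bound replaces a factor of $k$ by $r=\min\{k,d\}$ in the coefficient of $\log D$.

\begin{theorem}\label{thm:upper}
For all $d,k$ and $D$,
$$\Bs=O\left(k^2d\log k+kdr\log^2\left(\tfrac{2k}{r}\right)\log D\right)~.$$
\end{theorem}
Both terms are needed, up to logarithms of $k$.

\begin{theorem}\label{thm:lower}
For $d\ge6$ and $D\ge(kd)^C$,
$$\Bs=\Omega\left(k^2d+\frac{kdr}{\log r}\log D\right)\qquad\text{and}\qquad\Es=\Omega(kd\log D)~.$$
\end{theorem}
For $k\le d$ this matches the bound obtained from \cite{FHMM24}, so in that case $\Bs=\Theta(k^2d\log_kD)$. In general, Equation (\ref{eq:halving}) shows that both full-info rates are $\Theta(kd\log D)$ in the range of Theorem \ref{thm:lower}, and therefore
\begin{equation}\label{eq:price}
\Omega\left(\frac{r}{\log r}+\frac{k}{\log D}\right)\le\Ps\le O\left(r\log^2\left(\tfrac{2k}{r}\right)+\frac{k\log k}{\log D}\right)~.
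\end{equation}
So the price falls from about $k$ to about $\min\{k,d\}$ as the margin shrinks. In fixed dimension it ends up at $O(\log^2k)$.

This saving requires both a single correct label and randomization.

\begin{theorem}\label{thm:multi}
For $d\ge9$ and $D\ge(kd)^C$,
$$\Bm=\Omega\left(\frac{k^{2-36/d}\,d}{\log^2k}\log D\right)~.$$
The same lower bound holds for deterministic bandit algorithms on single-label sequences.
\end{theorem}
Note that $k^{-36/d}=\Omega(1)$ once $d\ge\log k$, and then $\Omega(k/\log^2k)\le\Pmu\le O(k)$. For $d=\lceil16\log k\rceil$ and large $D$, Theorems \ref{thm:upper} and \ref{thm:multi} give
$$\frac{\Bm}{\Bs}=\Omega\left(\frac{k}{\log^5k}\right)~.$$
For no class is this ratio larger than $8k\log k$. Indeed, a class of Littlestone dimension $L$ has multi-label rate at most $4k\log(k)L$ \citep{DH13}, and single-label rate at least $L/2$.

Finally, the bounds combine into formulas that hold for every margin.

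\begin{theorem}\label{thm:all}
For $d\ge16\log k$ and every $D\ge2$,
\begin{align*}
\Bs&=\tilde\Theta\left(\min\left\{kD^2,\;k^2d+kd\min\{k,d\}\log D\right\}\right)~,\\
\Bm&=\tilde\Theta\left(\min\left\{kD^2,\;k^2d\log D\right\}\right)~.
\end{align*}
\end{theorem}

\subsection{Proof techniques}
A bandit algorithm pays a factor of $\ell$ when $\ell$ labels are plausible at an instance. For a generic matrix, at most $d$ decision regions meet at a non-zero point, which explains the bound in Theorem \ref{thm:upper}. The adversary, however, may use a matrix that is degenerate or nearly so. What we prove is that degeneracy leaves few parameters to hide: the coefficient of $\log D$ in $\Ldim_\ell(\cw)$ is $O(kd^2/\ell)$. To show this, we compress a labeled sequence by recording $O(kd/\ell)$ of its instances to full precision, and describing each row of $W$ only coarsely, relative to these instances. This suffices to place most labels of the sequence in lists much shorter than $\ell$.

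Both lower bounds store many independent games in the successive digits of one matrix. For Theorem \ref{thm:lower} the game is the permutation game of \cite{DH13}, played on about $r$ labels at a time.

For Theorem \ref{thm:multi} a hypothesis consists of a default label and a set of rare exceptions, as in the class that \cite{FHMM24} use against deterministic algorithms. To defeat randomized algorithms we add decoys. The adversary draws one hypothesis for each default label, and in almost all rounds accepts the answers of all of them. In rare unannounced rounds it accepts only the true one. We show that the algorithm cannot use these rounds to test a default label before it has learned many of that label's exceptions. In dimension $\Theta(\log k)$ this costs $\Omega(k)$ mistakes for each of $\Omega(k)$ labels.

\section{Proofs}
\subsection{Theorem \ref{thm:upper}}
We begin with a sampling statement.

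\begin{claim}\label{cl:sample}
Let $a_1,\ldots,a_T\in\reals^n$ be non-zero. One can assign to every $S\subset[T]$ a set $B(S)\subset S$ of size at most $n$ so that the following holds. If $\tau_1,\ldots,\tau_m,t$ are independent and uniform in $[T]$, and $S=\{\tau_1,\ldots,\tau_m\}$, then with probability at least $1-\frac{n}{m+1}$,
\begin{equation}\label{eq:span}
a_t=\sum_{\tau\in B(S)}c_\tau a_\tau\quad\text{for some coefficients with }|c_\tau|\le1~.
\end{equation}
\end{claim}
\proof
Order the subsets of $[T]$ that index linearly independent vectors as follows: larger cardinality comes first, then larger volume of the spanned parallelepiped, and remaining ties are broken in a fixed way. Let $B(S)$ be the first of these sets that is contained in $S$. It indexes a basis of the span of $\{a_\tau:\tau\in S\}$. Every $t\in S$ satisfies (\ref{eq:span}), because exchanging $a_\tau$ for $a_t$ multiplies the volume by $|c_\tau|$.

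If $B(S\cup\{t\})\subset S$, then $B(S)=B(S\cup\{t\})$, and so (\ref{eq:span}) holds. Otherwise, the last of the $m+1$ draws is the only occurrence of an element of $B(S\cup\{t\})$. At most $n$ of the draws have this property. By symmetry, the last one has it with probability at most $\frac n{m+1}$.
\proofbox

\begin{claim}\label{cl:dim}
For $2\le\ell\le k$ we have $\Ldim_\ell(\cw)\le\log_2|\cf|$, and
$$\Ldim_\ell(\cw)=O\left(\frac{kd^2}{\ell}\log D+kd\log(kd\log D)\right)~.$$
\end{claim}
\proof
Each path of a shattered tree is labeled correctly by some member of $\cf$, and no member serves two paths. This gives the first bound, which implies the second for $\ell<16$. So let $\ell\ge16$, and put
$$n=d+1,\qquad \lambda=\lfloor\ell/16\rfloor\ge\ell/32,\qquad m=\lceil64kn/\ell\rceil,\qquad\gamma=1+\tfrac1{2n}~.$$

{\em Descriptions.} Fix a $\frac1{16D}$-net of $B^d$ of size at most $(1+32D)^d$, and let $\bar x$ be a fixed nearest point to $x$ in it. Let $U\subset\reals^n$ be the set of pairs $(\bar x,z)$ with $\bar x$ in the net and $z\in\frac14\mathbb Z\cap[-D,D]$. For $w\in\reals^d$ define a linear function on $\reals^n$ by
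$$\phi_w(x,z)=\inner{w,x}-z~.$$
Let $\ci$ consist of the intervals $[\gamma^j,\gamma^{j+1})$, $j\in\mathbb Z$, that meet $[\frac14,2D]$, together with their negatives. Then $|\ci|=O(d\log D)$.

A {\em description} consists of $m$ points of $U$ and, for each label $i$, at most $n$ constraints of the form $\phi_w(u)\in I$, where $u$ is one of the $m$ points and $I\in\ci$. The number $Z$ of descriptions is at most $|U|^m(1+m|\ci|)^{kn}$. Hence,
$$\log Z=O\left(\frac{kd^2}{\ell}\log D+kd\log(kd\log D)\right)~.$$
Let $K_i$ be the set of $w\in\reals^d$ that satisfy the constraints of label $i$. The {\em list} of the description at $x$ consists of the $\lambda$ labels with the largest values of $\sup_{w\in K_i}\inner{w,\bar x}\in[-\infty,\infty]$, with ties broken by index.

{\em Every sequence has a good description.} Let $W\in\cw$ realize $(x_1,y_1),\ldots,(x_T,y_T)$. We show that for some description, $y_t$ is in the list at $x_t$ for at least $T/2$ values of $t$.

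Replacing $x_t$ by $\bar x_t$ changes each score by at most $\frac1{16}$, and so leaves a margin of $\frac78$. We can therefore choose $u_t=(\bar x_t,z_t)\in U$ with
$$\phi_{w_{y_t}}(u_t)\ge\tfrac14\qquad\text{and}\qquad\phi_{w_i}(u_t)\le-\tfrac14\ \text{ for all }i\ne y_t~.$$
All these values have absolute value at most $2D$. For each label $i$, apply Claim \ref{cl:sample} to the vectors $a^i_t=u_t/\phi_{w_i}(u_t)$, and call the resulting map $B_i$. Given $S$, say that $i$ is {\em settled} at $t$ if (\ref{eq:span}) holds for these vectors. For random $S$ and $t$, the expected number of unsettled labels is at most $\frac{kn}{m+1}\le\frac\lambda2$. By Markov's inequality, we can fix $\tau_1,\ldots,\tau_m$ so that for at least $T/2$ values of $t$, fewer than $\lambda$ labels are unsettled.

Take the description whose points are $u_{\tau_1},\ldots,u_{\tau_m}$, and whose constraints for label $i$ require, for each $\tau\in B_i(S)$, that $\phi_w(u_\tau)$ lie in the same interval of $\ci$ as $\phi_{w_i}(u_\tau)$. Then $w_i\in K_i$. Moreover, every $w\in K_i$ satisfies $|\phi_w(a^i_\tau)-1|\le\frac1{2n}$ for $\tau\in B_i(S)$. Note that $\phi_{w_i}(a^i_t)=1$ for all $t$. If $i$ is settled at $t$, then applying the linear function $\phi_w-\phi_{w_i}$ to (\ref{eq:span}) gives
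$$|\phi_w(a^i_t)-1|\le n\cdot\frac1{2n}=\frac12\qquad\text{for all }w\in K_i~.$$
Thus $\phi_w(u_t)$ has the same sign as $\phi_{w_i}(u_t)$. Consequently, $\sup_{w\in K_i}\inner{w,\bar x_t}$ is at most $z_t$ for every settled $i\ne y_t$. For $i=y_t$ it exceeds $z_t$, since $w_i\in K_i$. When fewer than $\lambda$ labels are unsettled, at most $\lambda$ labels have a value above $z_t$, and so $y_t$ is in the list.

{\em Counting.} Let $\cw$ shatter an $\ell$-ary tree of depth $T$, and follow a uniformly random path in it. Fix a description. At each node, given the path so far, the next label is in the list with probability at most $\frac\lambda\ell\le\frac1{16}$. So the probability that this happens at least $T/2$ times is at most $2^T16^{-T/2}=2^{-T}$. Every path has a description for which it does happen. Therefore $Z\cdot2^{-T}\ge1$, that is, $T\le\log_2Z$.
\proofbox

We now describe the algorithm. Let $J=\lfloor\log_2k\rfloor+1$, so that $2^{J-1}\le k<2^J$. For $V\subset\cw$, let $V_x^y$ be the set of matrices in $V$ that realize $(x,y)$. For $j\in[J]$ define
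$$\Lambda_j(V,x)=\left\{y:\;V_x^y\ne\emptyset,\ \Ldim_{2^j}(V_x^y)=\Ldim_{2^j}(V)\right\}~.$$
We have $|\Lambda_j(V,x)|<2^j$, since otherwise $V$ would shatter a deeper $2^j$-ary tree with $x$ at its root. Put
$$A_1=2\log_2|\cf|,\qquad A_j=2^j\Ldim_{2^{j-1}}(\cw)\ \text{ for }2\le j\le J,\qquad \mu_j=\frac{\sqrt{A_j}}{\sum_{i=1}^J\sqrt{A_i}}~.$$
These numbers are positive, because every label can be realized at a unit vector.

\begin{algorithm}[th]
\caption{}\label{algo:main}
\begin{algorithmic}[1]
\STATE Set $F=\cf$ and $V=\cw$.
\FOR{$t=1,2,\ldots$}
\STATE Receive $x_t$.
\IF{more than half of $F$ assigns the same label to $x_t$}
\STATE Predict this label.
\ELSE
\STATE Draw $j\in[J]$ with probability $\mu_j$.
\STATE Predict a uniformly random label of $\Lambda_j(V,x_t)$ (any label if this set is empty).
\ENDIF
\STATE Remove from $F$ the classifiers that contradict the feedback.
\STATE If the prediction $\hat y_t$ was correct, replace $V$ by $V_{x_t}^{\hat y_t}$.
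\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{cl:alg}
On a realizable single-label sequence, Algorithm \ref{algo:main} makes at most $\left(\sum_{j}\sqrt{A_j}\right)^2$ mistakes in expectation.
\end{claim}
\proof
A correct prediction reveals the label $y_t$, so $F$ and $V$ never become empty. The potential
$$\Phi=\frac{2}{\mu_1}\log_2|F|+\sum_{j=2}^J\frac{2^j}{\mu_j}\Ldim_{2^{j-1}}(V)$$
is non-negative and never increases. Its initial value is $\sum_jA_j/\mu_j=(\sum_j\sqrt{A_j})^2$. It suffices to show that in each round the expected decrease of $\Phi$ is at least the probability of a mistake.

If the algorithm follows a majority and errs, then $|F|$ is at least halved, and $\Phi$ drops by at least $1$. Now suppose there is no majority. Since $\Ldim_{2^J}$ vanishes, $y_t\in\Lambda_J(V,x_t)$. Let $j$ be the least index with $y_t\in\Lambda_j(V,x_t)$. The algorithm predicts $y_t$ with probability at least $\mu_j2^{-j}$. If it does, then $|F|$ is at least halved, and if $j\ge2$ then also $\Ldim_{2^{j-1}}(V)$ drops, by the minimality of $j$. In either case $\Phi$ drops by at least $2^j/\mu_j$. So its expected decrease is at least $1$.
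\proofbox

It remains to bound the sum. By the first part of Claim \ref{cl:dim}, $A_j=O(2^jkd\log D)$. So the indices with $2^j\le2r$ contribute $O(\sqrt{kdr\log D})$ to $\sum_j\sqrt{A_j}$. If $d\ge k$ there are no other indices. If $d<k$ there are at most $\log_2(2k/d)$ others, and by the second part of Claim \ref{cl:dim} they contribute
$$O\left(\log\left(\tfrac{2k}d\right)\sqrt{kd^2\log D}+\sqrt{k^2d\log(kd\log D)}\right)~.$$
Since $d<k$ and $\log\log D\le\log k+\frac{\log D}{k}$, we have
$$k^2d\log(kd\log D)\le3k^2d\log k+kd\log D~.$$
Squaring the sum proves the theorem.

\subsection{Theorem \ref{thm:lower}}\label{sec:lower}
We first set up a scheme that is used for both lower bounds.

{\bf Digits.} Fix integers $q,N\ge1$ and $\beta\ge2$. The {\em code} of $a_1,\ldots,a_N\in[q]$ is
$$\theta=\sum_{n=1}^N\beta^{-n}(a_n,a_n^2)\in\reals^2~.$$
For $a,b\in[q]$, the number $2ba-a^2=b^2-(a-b)^2$ has absolute value at most $q^2$. Hence, for $b\in[q]$ and $n\in[N]$,
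\begin{equation}\label{eq:digit}
\inner{\theta,\beta^n(2b,-1)}=P(b)-(a_n-b)^2+\epsilon,\qquad|\epsilon|\le\frac{q^2}{\beta-1}~,
\end{equation}
where
$$P(b)=b^2+\sum_{n'<n}\beta^{n-n'}(2ba_{n'}-a_{n'}^2)~.$$
The quadratic polynomial $P$ depends only on $a_1,\ldots,a_{n-1}$. Both $P(b)$ and the left side of (\ref{eq:digit}) have absolute value at most $q^2\beta^N$. We put $R=3q^2\beta^N$.

{\bf Stages.} Our sequences are random, are drawn in advance, and consist of {\em stages}. Each stage is an independent copy of a game with abstract instances. It has a {\em level} $n\in[N]$, and the stages are played in order of level. Each abstract instance is replaced by a vector that depends only on that instance, on the stage, and on the random choices of earlier stages. Conditioned on the earlier stages, an algorithm that sees the vectors is thus an algorithm for the game. So lower bounds on the expected number of mistakes add over the stages.

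In both constructions $\beta\le k^{O(1)}$, and one matrix $W$ makes a correct label win by at least $\frac12$ in every round. The entries of $W$ are bounded by $k^{O(1)}$, and those of the vectors by $k^{O(1)}\beta^N$. Divide the vectors by a fixed upper bound on their norms, and multiply $W$ by twice this bound. The sequence is then realized by a matrix of norm $(kd)^{O(1)}\beta^N$. So for $D\ge(kd)^C$ we may take
\begin{equation}\label{eq:levels}
N=\Omega\left(\frac{\log D}{\log\beta}\right)~.
\end{equation}

{\bf The game.} In the {\em permutation game} on $p$ labels \citep{DH13}, $\pi$ is a uniformly random permutation of $[p]$. For $b=1,\ldots,p-1$, the instance $b$ is shown $p-b$ times with the label $\pi^{-1}(b)$. By Theorem \ref{thm:known}, every bandit algorithm makes at least $p(p-1)/4$ mistakes in expectation. For $p=2$ the game has one round, so the bound also holds with full information.

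Give label $i$ the row $(\pi(i),\pi(i)^2)$, and represent $b$ by $(2b,-1)$. This realizes the game in two coordinates. Doing so with $p=k$ in $\lfloor d/2\rfloor$ disjoint pairs of coordinates, and rescaling, recovers the $\Omega(k^2d)$ bound of \cite{DH13}. The dependence on $D$ comes from the next claim.

\begin{claim}\label{cl:perm}
Let $2\le p\le\min\{k,d/3\}$ and $D\ge(kd)^C$. Then $\Omega\left(\frac{kd\log D}{p\log p}\right)$ stages of the permutation game on $p$ labels can be realized by $\cw$.
\end{claim}
\proof
Take $q=p$ and $\beta=16p^2$, so that $|\epsilon|\le\frac18$ in (\ref{eq:digit}). Use labels $(g,i)$ with $g\in[\lfloor k/p\rfloor]$ and $i\in[p]$. The remaining labels get zero rows. Let $\Delta=\lfloor d/6\rfloor$. There is a stage for every level $n$, every $g$ and every $s\in[\Delta]$. It is played on the labels $(g,\cdot)$ with a permutation $\pi_{n,g,s}$. The row of $(g,i)$ is
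$$\left(e_i,\;g,\;g^2,\;\theta_{g,i,1},\ldots,\theta_{g,i,\Delta}\right)~,$$
where $e_i\in\reals^p$ is a standard basis vector and $\theta_{g,i,s}$ is the code of $\pi_{1,g,s}(i),\ldots,\pi_{N,g,s}(i)$. This uses $p+2+2\Delta\le d$ coordinates.

Consider the instance $b$ in stage $(n,g,s)$. Let $P_i$ be the polynomial in (\ref{eq:digit}) for $\theta_{g,i,s}$, which is determined by earlier stages. Represent $b$ by the following vector. For $i\in[p]$, its $i$'th coordinate is $1-P_i(b)-Rg^2$. Its next two coordinates are $(2Rg,-R)$. It has $\beta^n(2b,-1)$ in the position of the $s$'th code, and zeros elsewhere.

The score of $(g,i)$ is within $\frac18$ of $1-(\pi_{n,g,s}(i)-b)^2$. For $g'\ne g$, the score of $(g',i)$ is at most $1+2q^2\beta^N-R(g'-g)^2\le0$. So the correct label scores at least $\frac78$, and every other label at most $\frac18$. The number of stages is $N\lfloor k/p\rfloor\Delta$, and (\ref{eq:levels}) completes the proof.
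\proofbox

Taking $p=\min\{k,\lfloor d/3\rfloor\}=\Theta(r)$ gives the bound on $\Bs$. Taking $p=2$ gives the bound on $\Es$.

\subsection{Theorem \ref{thm:multi}}
Put
$$p=\min\{\lfloor d/9\rfloor,\lfloor\log_2k\rfloor\},\qquad m=\lfloor k/2\rfloor,\qquad s=\left\lfloor\frac k{2p}\right\rfloor,\qquad q=2k^3,$$
$$\alpha=k^{-2/p},\qquad M=\left\lfloor\frac{\alpha mps}{48}\right\rfloor,\qquad\eta=\frac1{16k^4}~.$$
Then $1\le p\le\frac k2$, $\frac{k^2}{12}\le mps\le\frac{k^2}4$ and $\alpha\ge\frac1{16}k^{-36/d}$. If $M=0$, then $k^{2-36/d}=O(1)$, and the bound on $\Bm$ follows from Theorem \ref{thm:lower}. So assume $M\ge1$. In this case
\begin{equation}\label{eq:M}
\Omega\left(k^{2-36/d}\right)\le M\le\frac{k^2}{192}~.
\end{equation}

{\bf The game.} We use $m$ {\em default labels} $g\in[m]$ and $ps$ {\em exception labels} $c\in[p]\times[s]$. An abstract instance is a tuple
$$\xi=((j_1,b_1),\ldots,(j_p,b_p))\in([s]\times[q])^p~.$$
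We write $c_i=(i,j_i)$. For a default label $g$ and a function $\sigma:[p]\times[s]\to[q]$, let $h_{g,\sigma}(\xi)=c_i$ for the largest $i$ with $\sigma(c_i)=b_i$. If there is no such $i$, let $h_{g,\sigma}(\xi)=g$.

The adversary draws functions $\sigma_1,\ldots,\sigma_m$ and a label $g^*\in[m]$, all uniformly and independently. Write $h_g=h_{g,\sigma_g}$. The {\em decoy game} lasts $4M/\eta$ rounds. In each round the instance $\xi_t$ is drawn uniformly, and the round is secretly declared a {\em check} with probability $\eta$. All these draws are independent. In a check, $Y_t=\{h_{g^*}(\xi_t)\}$. In any other round,
$$Y_t=\{g:\sigma_g(c_i)\ne b_i\text{ for all }i\}\;\cup\;\{c_i:\sigma_g(c_i)=b_i\text{ for some }g\}~.$$
In both cases $h_{g^*}(\xi_t)\in Y_t$.

\begin{claim}\label{cl:decoy}
Every bandit algorithm makes at least $M/4$ mistakes in expectation in the decoy game.
\end{claim}
\proof
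We may assume that the algorithm is deterministic and is defined for all times. Consider the {\em null run}, in which $Y_t=\emptyset$ in every check, the other rounds are as above, and play continues until the round $\tau$ of the $M$'th mistake. The null run is independent of $g^*$. Every check in it is a mistake, so it contains at most $M$ checks, and $\E\tau\le M/\eta$.

Let $\Gamma$ be the set of $g$ such that $\hat y_t=h_g(\xi_t)$ in some check of the null run. If $g^*\notin\Gamma$, then the real game gives the same feedback as the null run for as long as both last. We will show that
\begin{equation}\label{eq:gamma}
\E|\Gamma|\le m/2~.
\end{equation}
Then, with probability at least $1-\frac12-\frac14$, we have both $g^*\notin\Gamma$ and $\tau\le4M/\eta$. In this event the algorithm makes $M$ mistakes in the real game, which proves the claim. From now on we consider only the null run.

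{\em Queries.} The {\em query} $(g,c,b)$ asks whether $\sigma_g(c)=b$. We attach queries to every round, whether or not it is a check, as follows.
\begin{enumerate}
\item If the prediction is a default label $g$, ask $(g,c_i,b_i)$ for $i=1,\ldots,p$, stopping at the first positive answer.
\item If the prediction is $c_i$ for some $i$, ask $(g,c_i,b_i)$ for all $g$.
\end{enumerate}
Any other prediction is wrong and leads to no query. The instances, the positions of the checks and the answers together determine the run. Hence, given these data up to any point, each $\sigma_g(c)$ is uniform over the values consistent with the answers about the pair $(g,c)$.

Call a query {\em new} if it was not asked before. Call a new query $(g,c,b)$ {\em early} if fewer than $q/2$ distinct queries about $(g,c)$ were asked before it, and all were answered negatively. An early query is answered positively with conditional probability between $\frac1q$ and $\frac2q$. Let $Q$ be the number of new queries, $Q_0$ the number of early queries, and $Q_+$ the number of early queries answered positively. Then $\E Q_0\le q\E Q_+$.

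A pair $(g,c)$ with a positive early query receives at most $q$ new queries. For any other pair, at least half of the new queries are early. So $Q\le qQ_++2Q_0$, and $\E Q\le3q\E Q_+$.

We next bound $\E Q_+$. A round of type 1 has at most one positive answer, and is a mistake if it has one. So these rounds contribute at most $M$. A round of type 2 can contain a new query only if it is the first round of type 2 with its pair $(c_i,b_i)$. Such a round is a mistake unless this pair is one of the at most $mps$ pairs $(c,\sigma_g(c))$. So there are at most $M+mps\le k^2$ such rounds. They contain at most $k^3$ queries, and contribute at most $2k^3/q=1$ to $\E Q_+$. Altogether,
\begin{equation}\label{eq:Q}
\E Q\le3q(M+1)\le6qM~.
\end{equation}

{\em Three ways to enter $\Gamma$.} Say that a default label $g$ is {\em explored} in round $t$ if more than $\alpha psq$ distinct queries $(g,\cdot,\cdot)$ were asked before that round. Then $\Gamma\subset\Gamma_1\cup\Gamma_2\cup\Gamma_3$, where
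\begin{itemize}
\item $\Gamma_1$ is the set of $g$ with $h_g(\xi_t)\ne g$ in some check;
\item $\Gamma_2$ is the set of $g$ that are ever explored;
\item $\Gamma_3$ is the set of $g$ that are predicted in a check while unexplored.
\end{itemize}
The instances of the first $M$ checks are uniform and independent of the functions $\sigma_g$. So $\E|\Gamma_1|\le mMp/q\le m/8$. By (\ref{eq:Q}), $\E|\Gamma_2|\le\frac{6M}{\alpha ps}\le m/8$.

Let $X$ be the number of rounds in which an unexplored default label is predicted. Whether a round is a check is independent of the past and of the current instance, and so $\E|\Gamma_3|\le\eta\E X$. Among the rounds counted by $X$, at most $M$ are mistakes, and at most $mpsq$ contain a new query. In each of the others, all $p$ queries $(g,c_i,b_i)$ for the predicted label $g$ were asked before.

Condition on the history before a round, and fix an unexplored $g$. Let $\alpha_i$ be the fraction of the $sq$ queries $(g,(i,\cdot),\cdot)$ that were already asked. The average of $\alpha_1,\ldots,\alpha_p$ is at most $\alpha$. By the inequality of arithmetic and geometric means, the probability that all $p$ queries of the next instance were already asked is
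$$\prod_{i=1}^p\alpha_i\le\alpha^p=k^{-2}~.$$
Summing over $g$ and over the rounds gives $\E X\le M+mpsq+mk^{-2}\E\tau$. Since $M+mpsq\le2mk^4$,
$$\E|\Gamma_3|\le2\eta mk^4+\frac{mM}{k^2}\le\frac m4~.$$
The three estimates add up to (\ref{eq:gamma}).
\proofbox

\begin{claim}\label{cl:embed}
For $D\ge(kd)^C$, the class $\cw$ realizes $\Omega\left(\frac{d\log D}{\log^2k}\right)$ stages of the decoy game.
\end{claim}
\proof
We use the scheme of Section \ref{sec:lower} with $\beta=16kq^2$, so that $(p+1)|\epsilon|\le\frac18$ in (\ref{eq:digit}). We first realize one stage per level in $5p+4$ coordinates. These are split into a block of four coordinates and $p$ blocks of five. Let $h_{g_n,\sigma^{(n)}}$ be the true hypothesis of the stage of level $n$. Only these hypotheses have to be realized, and not the decoys.

Let $\theta$ be the code of $g_1,\ldots,g_N$. For an exception label $c$, let $\theta_c$ be the code of $\sigma^{(1)}(c),\ldots,\sigma^{(N)}(c)$. The row of a default label $g$ equals
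$$\left(1,\;g,\;g^2,\;\inner{\theta,(2g,-1)}\right)$$
in the block of four. The row of an exception label $(i,j)$ equals $(1,j,j^2,\theta_{(i,j)})$ in the $i$'th block of five. All other entries of $W$ are zero.

Consider an instance $\xi$ at level $n$. Let $P$ and $P_i$ be the polynomials in (\ref{eq:digit}) for $\theta$ and for $\theta_{c_i}$. They are determined by $\xi$ and by the earlier stages. We represent $\xi$ by the following vector. In the block of four, put the three coefficients of the polynomial $g\mapsto1-P(g)$, followed by $\beta^n$. In the $i$'th block of five, put the three coefficients of
$$j\mapsto(i+1)\left(1-P_i(b_i)-R(j-j_i)^2\right)~,$$
followed by $(i+1)\beta^n(2b_i,-1)$.

By (\ref{eq:digit}), the scores of a default label $g$ and of the exception label $c_i$ are within $\frac18$ of
$$1-(g_n-g)^2\qquad\text{and}\qquad(i+1)\left(1-(\sigma^{(n)}(c_i)-b_i)^2\right)~,$$
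respectively. A label $(i,j)$ with $j\ne j_i$ scores at most $(i+1)(1+2q^2\beta^N-R)\le0$, and unused labels score $0$. So, up to an error of $\frac18$, the label $g_n$ scores $1$, each $c_i$ with $\sigma^{(n)}(c_i)=b_i$ scores $i+1$, and all other labels score at most $0$. Hence $h_{g_n,\sigma^{(n)}}(\xi)$ wins by at least $\frac34$.

Since $5p+4\le9p\le d$, we can place $\lfloor d/(9p)\rfloor=\Omega(d/\log k)$ independent copies of this construction on disjoint sets of coordinates, with each vector supported on its own copy. By (\ref{eq:levels}), each copy has $N=\Omega(\log D/\log k)$ stages.
\proofbox

Claims \ref{cl:decoy} and \ref{cl:embed}, together with (\ref{eq:M}), give the bound on $\Bm$.

Finally, let $A$ be a deterministic bandit algorithm that makes at most $B$ mistakes on every realizable single-label sequence. Run $A$ on a realizable multi-label sequence, and erase from its history every round in which it was correct. The remaining rounds, labeled by the realizing matrix, form a realizable single-label sequence on which $A$ always errs. So there are at most $B$ of them, and $B\ge\Bm$.

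\subsection{Theorem \ref{thm:all}}
The upper bounds are given by Equation (\ref{eq:halving}) and Theorems \ref{thm:known} and \ref{thm:upper}. Since $d\ge16\log k>9$, the lower bounds for $D\ge(kd)^C$ are given by Theorems \ref{thm:lower} and \ref{thm:multi}. For smaller $D$ we have $\log D=O(\log(kd))$, so it is enough to prove that
\begin{equation}\label{eq:mid}
\Bs=\Omega\left(\min\left\{kD^2,\frac{k^2d}{\log k}\right\}\right)~.
\end{equation}

Let $d_0=\lceil16\log k\rceil\le d$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm d_0^{-1/2}\}^{d_0}$ have inner product above $\frac12$ with probability at most $e^{-d_0/8}\le k^{-2}$. So $\reals^{d_0}$ contains $\lfloor k/2\rfloor$ unit vectors whose pairwise inner products are at most $\frac12$. Place a copy of them in each of $\lfloor d/d_0\rfloor$ disjoint blocks of coordinates, and select
$$n=\min\left\{\lfloor D^2/4\rfloor,\;\lfloor k/2\rfloor\lfloor d/d_0\rfloor\right\}$$
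of the resulting vectors. Go over the selected vectors in order. Give each one a uniformly random label among those not yet used in its block, and show it $k$ times. There are always at least $\frac k2+1$ such labels, so by Theorem \ref{thm:known} the algorithm makes at least $nk/4$ mistakes in expectation.

Let $w_i$ be twice the sum of the vectors labeled $i$. These vectors lie in different blocks, so $\|W\|_F^2=4n\le D^2$. At each selected vector the correct label scores $2$, and every other label scores at most $1$. The sequence is therefore realizable, and (\ref{eq:mid}) follows.

\section{Conclusion and future work}
For linear classifiers with a small enough margin, the price of bandit information is $\tilde\Theta(\min\{k,d\})$ when there is one correct label. When several labels may be correct, it is $\tilde\Theta(k)$ already in logarithmic dimension. The single-label and multi-label models have the same worst-case price up to logarithms, but they can differ by almost the whole of this price on a standard class.

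Some gaps remain. We do not know whether the factor $\log^2(2k/r)$ in Equation (\ref{eq:price}) can be removed, which would bound the limiting price by a function of $d$ alone. In the multi-label model with fixed $d\ge9$, our bounds place the exponent of $k$ in the coefficient of $\log D$ between $\max\{1,2-36/d\}$ and $2$, and its value is open.

We have treated only the realizable case. It would be interesting to know whether the dimension can also replace the number of labels in the agnostic price. Finally, Algorithm \ref{algo:main} is not efficient, and we do not know whether its guarantee can be achieved in time polynomial in $k$ and $\log D$, even for fixed $d$.

\end{document}
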